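\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper]{geometry}
\usepackage[onehalfspacing]{setspace}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pto}{\underset{p}{\rightarrow}}
\newcommand{\dto}{\underset{d}{\rightarrow}}

\begin{document}

\title{A short proof of the local power of the KLM test in persistent dynamic panel data models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Bun and Kleibergen (2022). It concerns a mean stationary panel autoregression with a fixed number $T\geq4$ of periods and independent, homoskedastic errors with bounded fourth moments. The autoregressive parameter is within $o(N^{-1/2})$ of one, the variance of the initial observations grows faster than the number of individuals $N$, and the tested value is $1+eN^{-1/4}$. The Kleibergen (2005) LM test with Ahn-Schmidt or system moments then has the same limiting power as the best Anderson-Rubin test that uses a linear combination of the robust moments, which are those that involve only differenced data. Our proof applies one exact, parameter dependent change of basis to the moments. This leaves the statistic unchanged and removes all diverging terms before any limit is taken. The argument covers both sets of moments and every $T\geq 4$ at once, and yields the limiting non-centrality parameter $e^{4}T(T-1)(T-2)(T-3)/36$.\medskip

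JEL codes: C12, C23, C26
\end{abstract}

\section{Introduction}

Inference on the autoregressive parameter of a short panel usually rests on the Generalized Method of Moments (GMM). Three families of moment conditions are in use: the difference (Dif) conditions of Arellano and Bond (1991), the level (Lev) conditions of Arellano and Bover (1995) and Blundell and Bond (1998), and the non-linear (NL) conditions of Ahn and Schmidt (1995). Dif and NL together form the Ahn-Schmidt (AS) conditions. Dif and Lev together form the system (Sys) conditions.

Bun and Kleibergen (2022), henceforth BK, study these conditions when the parameter is near one and the variance of the initial observations grows faster than the sample size.\footnote{Theorem and assumption numbers refer to arXiv:2105.08346 (May 2021). The journal published an addendum in 2024, which we have not consulted.} The sample moments then diverge, except for certain robust combinations of them. The main result of BK, their Theorem 6, is that under mean stationarity and homoskedasticity the KLM test of Kleibergen (2005) finds the best robust combination by itself. Their proof, the only one we know of, refines a representation theorem for the sample moments and then expands four components of the statistic. It works with explicit matrices for four and five periods, treats the AS and Sys Jacobians separately, and verifies that the diverging terms cancel.

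We prove the same theorem without these expansions. The KLM statistic does not change when the moments are multiplied by an invertible matrix, even one that depends on the parameter. We choose this matrix so that each moment is a combination of two products of residuals, and these products are asymptotically orthonormal. The mean of the new moments is then, up to negligible terms, a fixed vector times $(1-\theta)^{2}$. The mean and its derivative are therefore parallel, which is why the score points in the optimal direction. The probabilistic tools needed are Chebyshev's inequality and Lyapunov's central limit theorem.

The ingredients have a history. Hansen \textit{et al.} (1996) note that the continuous updating objective function, whose score defines the KLM statistic, is unaffected by parameter dependent scaling of the moments. Ahn and Schmidt (1995) obtain their conditions from equalities between residual covariances, and it is known that Sys adds a single condition to AS, see Blundell and Bond (1998) and BK. Our residuals are those of the fixed effects likelihood of Hsiao \textit{et al.} (2002), in the form used by Kruiniger (2026). The robust moments and the optimal weighting of them are due to BK. Dovonon \textit{et al.} (2020) derive the local power of the KLM test under second order identification when the true value drifts and the tested value is fixed. Kruiniger (2026) derives a maximal attainable power curve for tested values at distance $N^{-1/4}$ from one and shows that a quasi likelihood LM test reaches it. Our contribution is the proof, and we claim no priority for the closed form of the non-centrality parameter.

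Section 2 sets out the model and the tests. Section 3 states the assumptions and the change of basis. Section 4 states the theorem, and Section 5 concludes. All proofs are in the Appendix. A dot denotes a derivative with respect to $\theta$, a bar an average over individuals, $\iota$ a vector of ones, and $\Vert X\Vert_{r}=(E|X|^{r})^{1/r}$. We write $\chi^{2}(\delta,k)$ for the $\chi^{2}$ distribution with non-centrality parameter $\delta$ and $k$ degrees of freedom.

\section{Moment conditions and robust tests for the panel autoregression}

\subsection{Model and moment functions}

The data are generated by
\begin{equation}
y_{it}=c_{i}+\theta_{0,N}\,y_{it-1}+u_{it},\qquad i=1,\ldots,N,\quad t=2,\ldots,T,
\end{equation}
with $y_{i1}$ observed and $T$ fixed. We drop the index $i$ where no confusion can arise. For a candidate value $\theta$, let $r_{t}=y_{t}-\theta y_{t-1}$. The moment functions are
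\begin{equation}
\begin{array}{lll}
\text{Dif:} & y_{s}\Delta r_{t}, & 1\leq s\leq t-2,\quad 3\leq t\leq T,\\
\text{Lev:} & r_{t}\Delta y_{t-1}, & 3\leq t\leq T,\\
\text{NL:} & r_{t}\Delta r_{t-1}, & 4\leq t\leq T.
\end{array}
\end{equation}
The vector $f_{i}^{AS}(\theta)$ stacks Dif and NL, and $f_{i}^{Sys}(\theta)$ stacks Dif and Lev.

\subsection{GMM-AR and KLM statistics}

For a vector of moments $f_{i}(\theta)$, let $\hat{V}_{ff}$ be the centered sample covariance matrix of $f_{i}$ and $\hat{V}_{\dot{f}f}$ the centered sample covariance between $\dot{f}_{i}$ and $f_{i}$. The GMM Anderson-Rubin statistic of Stock and Wright (2000) and the KLM statistic are
\begin{equation}
\text{GMM-AR}(\theta)=N\bar{f}^{\prime}\hat{V}_{ff}^{-1}\bar{f},\qquad
\text{KLM}(\theta)=\frac{N(\hat{D}^{\prime}\hat{V}_{ff}^{-1}\bar{f})^{2}}{\hat{D}^{\prime}\hat{V}_{ff}^{-1}\hat{D}},\qquad
\hat{D}=\bar{\dot{f}}-\hat{V}_{\dot{f}f}\hat{V}_{ff}^{-1}\bar{f},
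\label{stats}
\end{equation}
with all quantities evaluated at the tested value $\theta$. The KLM test uses $\chi^{2}(0,1)$ critical values, as does the GMM-AR test with a single moment.

\section{Identifying content of the moment conditions}

Write $\lambda=1-\theta_{0,N}$, $\sigma_{1,N}^{2}=\var(u_{i1})$ and $h=\var(y_{i1})^{-1/2}$.

\paragraph{Assumption 1.}
\textbf{a.} \textit{$\lambda>0$, $\lambda\rightarrow0$ and $\lambda\sigma_{1,N}^{2}\rightarrow d_{2}<\infty$.}

\noindent\textbf{b.} \textit{$y_{i1}=\mu_{i}+u_{i1}$ with $\mu_{i}=c_{i}/\lambda$, and $\var(y_{i1})>0$.}

\noindent\textbf{c.} \textit{The variables $c_{i},u_{i1},\ldots,u_{iT}$ are independent of each other and across $i$. They have mean zero and variances that do not depend on $i$. For $t\geq2$, $\sigma_{t}^{2}=\var(u_{it})$ is a positive constant. Each of these variables $X$ satisfies $EX^{4}\leq K(EX^{2})^{2}$, with $K$ the same for all $i$ and $N$.}

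\paragraph{Assumption 2.} \textit{$h\sqrt{N}\rightarrow0$.}\medskip

These are Assumptions 1 and 2a of BK. Since the distributions may vary with $i$ and $N$, we read their requirement of finite fourth moments as a uniform bound for the standardized variables. The bound is automatic when each variable is a rescaling of a fixed distribution with a finite fourth moment.

\paragraph{Robust moments.}
Substituting $y_{t}=y_{1}+\Delta y_{2}+\cdots+\Delta y_{t}$ in any of the sets of moments gives the identity
\begin{equation}
f_{i}(\theta)=y_{i1}A(\theta)\Delta y_{i}+Q_{i}(\theta),\qquad \Delta y_{i}=(\Delta y_{i2},\ldots,\Delta y_{iT})^{\prime},
\label{split}
\end{equation}
where $A(\theta)$ is non-random and the elements of $Q_{i}(\theta)$ are quadratic forms in $\Delta y_{i}$. The robust moments of BK are $g_{i}(\theta)=A(\theta)_{\perp}^{\prime}f_{i}(\theta)$, where the columns of $A(\theta)_{\perp}$ are a basis of the null space of $A(\theta)^{\prime}$. They are the combinations from which $y_{i1}$ drops out.

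\paragraph{A change of basis.}
Let $T\geq4$ and $\epsilon=1-\theta\neq0$. Define
\begin{equation}
\rho_{1}=hy_{1},\qquad
\rho_{t}=r_{t}-\epsilon y_{1}=\Delta y_{t}+\epsilon\sum_{j=2}^{t-1}\Delta y_{j},\quad t=2,\ldots,T,
\label{rho}
\end{equation}
and consider three types of moments:
\begin{equation}
\begin{array}{lll}
\text{(a)} & \rho_{s}\rho_{t}-\rho_{s}\rho_{t-1}, & 1\leq s\leq t-2,\quad 3\leq t\leq T,\\
\text{(b)} & \rho_{t-1}\rho_{t}-\rho_{t-2}\rho_{t}, & 4\leq t\leq T,\\
\text{(c)} & \rho_{1}\rho_{2}+(h/\epsilon)\rho_{2}\rho_{3}. &
\end{array}
\label{abc}
\end{equation}
Let $F^{Sys}$ stack all of them, let $F^{AS}$ stack (a) and (b), and let $F^{R}$ stack (b) and the elements of (a) with $s\geq2$. The constant $h$ is unknown, but these vectors are used only in the proofs.

\paragraph{Lemma 1 (Change of basis).}
\textit{Let $T\geq 4$, $\theta\neq1$ and $j=AS$ or $Sys$.}

\noindent\textbf{i.} \textit{$F_{i}^{j}(\theta)=M(\theta)f_{i}^{j}(\theta)$ for a non-random, invertible and differentiable matrix $M(\theta)$.}

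\noindent\textbf{ii.} \textit{The statistics (\ref{stats}) take the same values for $F^{j}$ as for $f^{j}$.}

\noindent\textbf{iii.} \textit{The robust moments $g_{i}^{j}(\theta)$ equal $F_{i}^{R}(\theta)$ premultiplied by a non-random invertible matrix.}\medskip

\begin{proof}
See the Appendix.
\end{proof}

The identity (\ref{split}) also gives the representation theorem of BK, their Theorem 1. Section 4 does not use it. We record it because it explains the role of the robust moments.

\paragraph{Proposition 1 (Representation).}
\textit{Let Assumption 1 hold and let $T\geq3$ and $\theta$ be fixed. For each set of moments,}
\[
\binom{\bar{f}(\theta)}{\bar{\dot{f}}(\theta)}=\binom{A(\theta)}{\dot{A}(\theta)}\left[\frac{\psi_{N}}{h\sqrt{N}}-d_{2}\iota\right]+\binom{\mu_{f}(\theta)}{\dot{\mu}_{f}(\theta)}+o_{p}(1),
\]
\textit{where $\psi_{N}\dto N(0,\diag(\sigma_{2}^{2},\ldots,\sigma_{T}^{2}))$. The elements of $A(\theta)\Delta y$ and $\mu_{f}(\theta)$ are, respectively,}
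\[
\begin{array}{lll}
\text{Dif:} & \Delta y_{t}-\theta\Delta y_{t-1}, & 0,\\
\text{Lev:} & (1-\theta)\Delta y_{t-1}, & (1-\theta)\sigma_{t-1}^{2},\\
\text{NL:} & (1-\theta)(\Delta y_{t-1}-\theta\Delta y_{t-2}),\quad & (1-\theta)(\sigma_{t-1}^{2}-\theta\sigma_{t-2}^{2}).
\end{array}
\]

\begin{proof}
See the Appendix.\footnote{BK write $\psi-h\sigma_{1,N}\iota\psi_{c}$ in place of $\psi_{N}$, with $\var(\psi_{c})=\var(c_{i})$. Each element of the second term has variance at most $\lambda^{2}\sigma_{1,N}^{2}\rightarrow0$, so it does not affect the limit of $\psi_{N}$.}
\end{proof}

Under Assumption 2 the term in $\psi_{N}$ diverges, so only the robust moments have finite limits. For $\theta\neq1$, the matrix $A(\theta)$ has full row rank for Lev, for NL, and for Sys with $T=3$, so these sets contain no robust moments. The robust Dif moments converge to zero at every $\theta$. For AS and Sys with $T\geq4$, the averages of the elements of $F^{R}$ converge to zero for type (a) and to $(1-\theta)(\sigma_{t-1}^{2}-\theta\sigma_{t-2}^{2})$ for type (b). The only common root is $\theta=1$, unless the ratios $\sigma_{t-1}^{2}/\sigma_{t-2}^{2}$, $t=4,\ldots,T$, all equal one number other than one. This is Corollary 1 of BK, apart from that exceptional case, for which see Alvarez and Arellano (2004).

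\section{Power of the KLM test and of the robust moments}

\subsection{The benchmark from the robust moments}

We test the value $\theta(e)=1+eN^{-1/4}$ for a fixed $e<0$. Let $g_{i}^{\circ}$ be $g_{i}(\theta(e))$ with every $\Delta y_{it}$ replaced by $u_{it}$, its value at the unit root, and put
\begin{equation}
m_{N}=Eg_{i}^{\circ},\qquad\Omega_{N}=\frac{1}{N}\sum_{i=1}^{N}\var(g_{i}^{\circ}),\qquad\delta(N)=Nm_{N}^{\prime}\Omega_{N}^{-1}m_{N}.
\label{deltaN}
\end{equation}
The number $\delta(N)$ does not depend on the basis chosen for $A(\theta)_{\perp}$. In the basis and notation of BK, under homoskedasticity, $\sqrt{N}m_{N}=e^{2}\sigma^{2}\binom{\iota_{p}}{0}$ and $\Omega_{N}=B(N)^{\prime}V_{abd}B(N)$. Hence (\ref{deltaN}) is the non-centrality parameter in their Theorems 4--6. Their optimal (infeasible) test is the GMM-AR test with the single moment $m_{N}^{\prime}\Omega_{N}^{-1}g_{i}(\theta(e))$.

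\subsection{Large sample distributions}

\paragraph{Theorem 1.}
\textit{Let Assumptions 1 and 2 hold with $T\geq4$, $\sigma_{2}^{2}=\cdots=\sigma_{T}^{2}=\sigma^{2}$ and $\theta_{0,N}=1+l/N^{\tau}$, where $l<0$ and $\tau>\frac{1}{2}$. Then}
\[
\delta(N)\rightarrow\delta=\frac{e^{4}}{36}\,T(T-1)(T-2)(T-3).
\]
\textit{Moreover, there is a sequence $\eta_{N}\dto N(0,1)$, the same for the AS and Sys moments, such that the following hold for both.}

\noindent\textbf{i.} \textit{$\mathrm{KLM}(\theta(e))=(\eta_{N}+\sqrt{\delta})^{2}+o_{p}(1)$. In particular,}
\[
\sup_{x}\left\vert P\left[\mathrm{KLM}(\theta(e))\leq x\right]-P\left[\chi^{2}(\delta(N),1)\leq x\right]\right\vert\rightarrow0.
\]

\noindent\textbf{ii.} \textit{The GMM-AR statistic with the moment $m_{N}^{\prime}\Omega_{N}^{-1}g_{i}(\theta(e))$ also equals $(\eta_{N}+\sqrt{\delta})^{2}+o_{p}(1)$. For any non-random weights $\omega_{N}\neq0$, the upper limit of the rejection probability of the GMM-AR test with the moment $\omega_{N}^{\prime}g_{i}(\theta(e))$ is at most the limiting rejection probability of the KLM test of the same level.}

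\noindent\textbf{iii.} \textit{The GMM-AR statistic with all robust moments converges in distribution to $\chi^{2}(\delta,T(T-3)/2)$.}\medskip

\begin{proof}
See the Appendix.
\end{proof}

Part i is Theorem 6 of BK. Parts ii and iii are their Theorems 5 and 4, which provide the benchmark. As in their proofs, the approximation error is shown to vanish and no rate is claimed for it.

The basis (\ref{abc}) also avoids a difficulty in the original argument. For $T=5$, the second and third robust moments of BK differ by $(1-\theta)\Delta y_{2}\Delta r_{4}$. Their matrix $\Omega_{N}$ therefore has a singular limit, and inverting an estimate of it that is accurate only up to $o_{p}(1)$ requires further justification. The covariance matrix of (\ref{abc}) has a non-singular limit for every $T\geq4$.

\section{Conclusions}

For a mean stationary, homoskedastic panel autoregression near the unit root with highly dispersed initial observations, we have shown in a few steps that the KLM test with AS or Sys moments matches the best linear combination of the robust moments. The divergence of the sample moments can be removed exactly, because the statistic does not depend on the basis in which the moments are written. What remains is a standard central limit argument and one projection. The comparison is with GMM-AR tests based on the robust moments, and it makes no statement about optimality among all tests.

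\section*{Appendix. Proofs}

\paragraph{Proof of Lemma 1.}
\textbf{i.} We use three invertible row operations. By (\ref{rho}), $\Delta r_{t}=\rho_{t}-\rho_{t-1}$ for $t\geq3$.

First, for Sys only, we use the identity
\[
r_{t}\Delta r_{t-1}=r_{t}\Delta y_{t-1}-\theta r_{t-1}\Delta y_{t-2}-\theta(y_{t-2}-y_{t-3})\Delta r_{t},\qquad t\geq4.
\]
Its last term is a combination of Dif moments. A unit triangular transformation therefore replaces the Lev moments with $t\geq4$ by the NL moments. The remaining Lev moment is $r_{3}\Delta y_{2}=(\rho_{3}+\epsilon y_{1})\rho_{2}$, and multiplying it by $h/\epsilon$ gives (c).

Second, subtracting $\epsilon$ times the Dif moment $y_{1}\Delta r_{t-1}$ from the NL moment $r_{t}\Delta r_{t-1}$ gives (b).

Third, the map from $(y_{1},\ldots,y_{t-2})$ to $(\rho_{1},\ldots,\rho_{t-2})$ is triangular with diagonal $(h,1,\ldots,1)$. It turns the Dif moments into (a). All these operations are differentiable in $\theta\neq1$.

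\textbf{ii.} From $F_{i}=Mf_{i}$ and $\dot{F}_{i}=M\dot{f}_{i}+\dot{M}f_{i}$ we get $\hat{V}_{FF}=M\hat{V}_{ff}M^{\prime}$ and $\hat{V}_{\dot{F}F}=(M\hat{V}_{\dot{f}f}+\dot{M}\hat{V}_{ff})M^{\prime}$. The vector $\hat{D}$ computed from $F$ is thus
\[
M\bar{\dot{f}}+\dot{M}\bar{f}-(M\hat{V}_{\dot{f}f}+\dot{M}\hat{V}_{ff})\hat{V}_{ff}^{-1}\bar{f}=M\hat{D},
\]
and $M$ cancels in (\ref{stats}).

\textbf{iii.} Write $F^{j}$ as a function of $y_{1}$ and $\Delta y$. The coefficient of $y_{1}$ is $h(\Delta y_{t}-\theta\Delta y_{t-1})$ in (a) with $s=1$, it is $h\Delta y_{2}$ in (c), and it is zero in $F^{R}$. The non-zero coefficients are linearly independent linear forms in $\Delta y$. So a combination of $F^{j}$ is free of $y_{1}$ exactly when it involves only $F^{R}$. By part i, the weights in $g^{j}$ and in $F^{R}$ are then two bases of the same space.

\paragraph{Lemma 2.}
\textit{Under Assumption 1, uniformly in $i$ and for $s,t\geq2$, we have $\Vert hy_{1}\Vert_{4}=O(1)$, $\Vert\Delta y_{t}-u_{t}\Vert_{4}\rightarrow0$,}
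\[
E[\Delta y_{s}\Delta y_{t}]=\sigma_{t}^{2}1\{s=t\}+O(\lambda),\qquad E[y_{1}\Delta y_{t}]=-\lambda\theta_{0,N}^{t-2}\sigma_{1,N}^{2}\rightarrow-d_{2}.
\]

\paragraph{Proof of Lemma 2.}
The first claim follows from $\Vert y_{1}\Vert_{4}\leq\Vert\mu\Vert_{4}+\Vert u_{1}\Vert_{4}\leq2K^{1/4}/h$. Put $z_{t}=y_{t}-\mu$, so that $z_{1}=u_{1}$, $z_{t}=\theta_{0,N}z_{t-1}+u_{t}$ and
\[
\Delta y_{t}=u_{t}-\lambda z_{t-1}.
\]
The other claims follow from $\Vert z_{t}\Vert_{4}=O(1+\sigma_{1,N})=O(\lambda^{-1/2})$, from $E[u_{s}z_{t}]=O(1)$ for $s\geq2$, and from $E[y_{1}z_{t-1}]=\theta_{0,N}^{t-2}\sigma_{1,N}^{2}$.

\paragraph{Proof of Theorem 1.}
Dividing the data by $\sigma$ changes neither the statistics nor $\delta(N)$, so let $\sigma=1$. We evaluate all moments at $\theta(e)$, where $\epsilon^{2}=e^{2}/\sqrt{N}$. Bounds on expectations are uniform in $i$. Let $F$ be any of $F^{Sys}$, $F^{AS}$ and $F^{R}$, and let $a$ be the vector with ones in the rows of type (b) and zeros elsewhere. Put
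\[
x=(hy_{1},\Delta y_{2},\ldots,\Delta y_{T})^{\prime},\qquad\xi=(hy_{1},u_{2},\ldots,u_{T})^{\prime},\qquad\pi=(\xi_{s}\xi_{t})_{1\leq s<t\leq T}.
\]
Since $\lambda$ and $h$ are $o(N^{-1/2})$, Lemma 2 gives
\begin{equation}
E[xx^{\prime}]=I+o(N^{-1/2}),\qquad\Vert x-\xi\Vert_{4}\rightarrow0.
\label{xmom}
\end{equation}
The elements of $\xi$ are independent, with mean zero, variance one and bounded fourth moments. Hence $E\pi=0$, $E[\pi\pi^{\prime}]=I$ and $\Vert\pi\Vert_{4}=O(1)$. By Lyapunov's theorem and Chebyshev's inequality,
\[
Z_{N}=\sqrt{N}\bar{\pi}\dto N(0,I),\qquad\overline{\pi\pi^{\prime}}\pto I.
\]

\textbf{1. Means and covariances.} The elements of $F$ are quadratic forms in $x$. Their coefficients are polynomials in $\epsilon$, apart from the factor $h/\epsilon$ in (c). This factor and its derivative $h/\epsilon^{2}=h\sqrt{N}/e^{2}$ tend to zero by Assumption 2. So the coefficients of $F$ and $\dot{F}$ are bounded, and (\ref{rho}) and (\ref{xmom}) give
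\begin{equation}
\Vert F-C\pi\Vert_{2}\rightarrow0,\qquad\Vert\dot{F}\Vert_{2}=O(1),
\label{approx}
\end{equation}
where $C$ is the constant matrix for which $C\pi$ has elements
\[
\text{(a) }\ \pi_{st}-\pi_{s,t-1},\qquad\text{(b) }\ \pi_{t-1,t}-\pi_{t-2,t},\qquad\text{(c) }\ \pi_{12}.
\]
If $E[xx^{\prime}]$ were exactly $I$, then (\ref{rho}) would give, identically in $\theta$,
\[
E[\rho_{1}\rho_{t}]=0\quad(t\geq2),\qquad E[\rho_{s}\rho_{t}]=\epsilon+(s-2)\epsilon^{2}\quad(2\leq s<t).
\]
The moments (a), (b), (c) would then have means $0,\epsilon^{2},h$, and their derivatives would have means $0,-2\epsilon,0$. As the coefficients are bounded and $h=o(N^{-1/2})$, (\ref{xmom}) yields
\begin{equation}
EF=\epsilon^{2}a+o(N^{-1/2}),\qquad E\dot{F}=-2\epsilon a+o(N^{-1/2}).
\label{means}
\end{equation}
Individuals are independent, so (\ref{approx}), (\ref{means}) and Chebyshev's inequality imply
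\begin{equation}
\sqrt{N}\bar{F}=CZ_{N}+e^{2}a+o_{p}(1),\qquad\bar{\dot{F}}=-2\epsilon a+O_{p}(N^{-1/2}).
\label{avg}
\end{equation}
By (\ref{approx}) and the Cauchy-Schwarz inequality, $E|FF^{\prime}-C\pi\pi^{\prime}C^{\prime}|\rightarrow0$ and $E|\dot{F}F^{\prime}|=O(1)$. Therefore
\begin{equation}
\hat{V}_{FF}\pto CC^{\prime},\qquad\hat{V}_{\dot{F}F}=O_{p}(1).
\label{cov}
\end{equation}

\textbf{2. The matrix $C$.} Take the Sys case and suppose $Cw=0$. The rows (a) say that $w_{st}$ depends only on $s$. The rows (b) say that its value is the same for $s=2,\ldots,T-1$, and row (c) says that it is zero for $s=1$. The null space thus has dimension one. Since $C$ has $\binom{T}{2}$ columns and $\binom{T-1}{2}+T-2=\binom{T}{2}-1$ rows, its rows are linearly independent. The other two cases use subsets of these rows, so $CC^{\prime}$ is non-singular in all three.

Define $v_{1t}=0$ and $v_{st}=s-\bar{s}$ for $2\leq s<t\leq T$, where $\bar{s}$ is the average of $s$ over these pairs. In all three cases $Cv=a$. Also, every null vector of $C$ is constant over the pairs with $s\geq2$, so it is orthogonal to $v$. Hence $v$ lies in the row space of $C$, and
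\begin{equation}
C^{\prime}(CC^{\prime})^{-1}a=v,\qquad a^{\prime}(CC^{\prime})^{-1}a=v^{\prime}v.
\label{proj}
\end{equation}
Each value $k=T-s\in\{1,\ldots,T-2\}$ occurs in $k$ pairs, so
\[
v^{\prime}v=\sum k^{3}-\frac{(\sum k^{2})^{2}}{\sum k}=\frac{T(T-1)(T-2)(T-3)}{36}=\frac{\delta}{e^{4}}.
\]

\textbf{3. The KLM statistic.} By Lemma 1 we may compute the statistic from $F=F^{AS}$ or $F^{Sys}$. By (\ref{avg}) and (\ref{cov}), $\hat{D}=-2\epsilon a+O_{p}(N^{-1/2})$, so $\hat{D}/(-2\epsilon)\pto a$. The scale of $\hat{D}$ cancels in (\ref{stats}). Using (\ref{proj}), we obtain
\[
\text{KLM}(\theta(e))=\frac{\left[a^{\prime}(CC^{\prime})^{-1}(CZ_{N}+e^{2}a)\right]^{2}}{a^{\prime}(CC^{\prime})^{-1}a}+o_{p}(1)=(\eta_{N}+\sqrt{\delta})^{2}+o_{p}(1),
\]
where $\eta_{N}=v^{\prime}Z_{N}/|v|\dto N(0,1)$.

Now let $F=F^{R}$. By Lemma 1.iii we may take $g=F$ in (\ref{deltaN}). Step 1 with $x=\xi$ gives $m_{N}=\epsilon^{2}a$ and $\Omega_{N}\rightarrow CC^{\prime}$, so $\delta(N)\rightarrow e^{4}v^{\prime}v=\delta$. The distributions of $\text{KLM}(\theta(e))$ and $\chi^{2}(\delta(N),1)$ thus have the same continuous limit, and their distribution functions converge to it uniformly. This proves part i.

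\textbf{4. The benchmark.} Keep $g=F^{R}$, which by Lemma 1.iii only relabels the weights. Scale $\omega_{N}$ so that $b_{N}=C^{\prime}\omega_{N}$ has length one. Then $\omega_{N}$ is bounded, and by (\ref{avg}), (\ref{cov}) and $a=Cv$, the GMM-AR statistic with the moment $\omega_{N}^{\prime}g$ equals
\[
(b_{N}^{\prime}Z_{N}+e^{2}b_{N}^{\prime}v)^{2}+o_{p}(1).
\]
Along any subsequence on which $b_{N}\rightarrow b$, it converges in distribution to $\chi^{2}(e^{4}(b^{\prime}v)^{2},1)$. Since $e^{4}(b^{\prime}v)^{2}\leq e^{4}v^{\prime}v=\delta$ and the rejection probability increases with the non-centrality parameter, the bound in part ii follows. For $\omega_{N}$ proportional to $\Omega_{N}^{-1}m_{N}$, (\ref{proj}) gives $b_{N}\rightarrow v/|v|$, which completes part ii.

Finally, the GMM-AR statistic with all of $F^{R}$ equals $|P(Z_{N}+e^{2}v)|^{2}+o_{p}(1)$, where $P=C^{\prime}(CC^{\prime})^{-1}C$. This projection has rank $\binom{T-2}{2}+T-3=T(T-3)/2$ and satisfies $Pv=v$, which proves part iii.

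\paragraph{Proof of Proposition 1.}
In (\ref{split}), the elements of $Q$ for Dif, Lev and NL are $(y_{s}-y_{1})\Delta r_{t}$, $\rho_{t}\Delta y_{t-1}$ and $\rho_{t}\Delta r_{t-1}$, and $A(\theta)$ is as stated. By Lemma 2 and Chebyshev's inequality, $\overline{\Delta y\Delta y^{\prime}}\pto\diag(\sigma_{2}^{2},\ldots,\sigma_{T}^{2})$. Collecting the squares in $Q$ gives $\bar{Q}\pto\mu_{f}$ and $\bar{\dot{Q}}\pto\dot{\mu}_{f}$. Let $\psi_{N}=h\sqrt{N}(\overline{y_{1}\Delta y}-E[y_{1}\Delta y])$. By Lemma 2, $\overline{y_{1}\Delta y}=\psi_{N}/(h\sqrt{N})-d_{2}\iota+o(1)$. Moreover, $\psi_{N}$ differs from $N^{-1/2}\sum_{i}hy_{i1}(u_{i2},\ldots,u_{iT})^{\prime}$ by a centered term whose variance tends to zero. Lyapunov's theorem gives the stated limit.

\section*{References}

\begin{description}
\item Ahn, S.C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \textit{Journal of Econometrics} \textbf{68}, 5--27.

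\item Alvarez, J. and M. Arellano (2004). Robust likelihood estimation of dynamic panel data models. CEMFI Working Paper.

\item Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \textit{Review of Economic Studies} \textbf{58}, 277--297.

\item Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. \textit{Journal of Econometrics} \textbf{68}, 29--51.

\item Blundell, R. and S. Bond (1998). Initial conditions and moment restrictions in dynamic panel data models. \textit{Journal of Econometrics} \textbf{87}, 115--143.

\item Bun, M.J.G. and F. Kleibergen (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. \textit{Econometric Theory} \textbf{38}, 689--751. arXiv:2105.08346.

\item Dovonon, P., A.R. Hall and F. Kleibergen (2020). Inference in second-order identified models. \textit{Journal of Econometrics} \textbf{218}, 346--372.

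\item Hansen, L.P., J. Heaton and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. \textit{Journal of Business and Economic Statistics} \textbf{14}, 262--280.

\item Hsiao, C., M.H. Pesaran and A.K. Tahmiscioglu (2002). Maximum likelihood estimation of fixed effects dynamic panel data models covering short time periods. \textit{Journal of Econometrics} \textbf{109}, 107--150.

\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \textit{Econometrica} \textbf{73}, 1103--1123.

\item Kruiniger, H. (2026). Uniform Quasi ML based inference for the panel AR(1) model. arXiv:2508.20855, version of December 2026.

\item Stock, J.H. and J.H. Wright (2000). GMM with weak identification. \textit{Econometrica} \textbf{68}, 1055--1096.
\end{description}

\end{document}
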